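\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[letterpaper]{geometry}

\newcommand{\Tour}{\mathrm{Tour}}
\newcommand{\DTour}{\mathrm{DTour}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Tree}{\mathrm{Tree}}
\newcommand{\Edge}{\mathrm{Edge}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}

\title{Approximation thresholds and lower bounds for generalized and directed tour covers under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a graph with nonnegative edge costs and a family of groups of at most $f$ nodes each, a generalized tour cover is a closed walk that meets every group. The standard algorithm loses a factor $f$ in choosing the nodes and a second factor in routing through them. We show that, for every fixed $f\geq 2$ and assuming the Unique Games Conjecture, a loss of this product form is unavoidable. For walks with two prescribed end-nodes and $f=2$, every constant ratio below $3$ is $NP$-hard, and $3$ is achieved. For closed walks, every constant ratio below $4f/3$ is $NP$-hard. This is tight on series-parallel graphs, and it is tight for estimating the optimum in all graphs if the $4/3$ conjecture on the subtour relaxation holds. In digraphs the lower bound rises to $7f/5$. The directed tour cover problem, whose groups are exactly the arcs, is hard below $21/10$. The same reduction shows that the known ratio $8/3$ for edge domination with demands is optimal.
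\end{abstract}

\section{Introduction}
Consider a graph $G=(V,E)$, a nonnegative rational cost $c(e)$ for each edge $e$, and a family $\mathcal{K}$ of nonempty node sets called \textit{groups}. Each group has at most $f$ nodes, where $f\geq 2$ is a fixed integer. A \textit{generalized tour cover} is a walk $W$ such that
\begin{enumerate}
\item $W$ contains at least one node of every group, and
\item $W$ is closed.
\end{enumerate}
Nodes and edges may be repeated, and every traversal of an edge is paid for. We write $\Tour(f)$ for the problem of finding a cheapest such walk. It is also known as the group or generalized traveling salesman problem (TSP). We study it together with its close relatives:
\begin{itemize}
\item $\DTour(f)$, the same problem in a digraph;
\item $\Path(f)$, where the walk must go from a given node $s$ to a given node $t$;
\item $\Tree(f)$ and $\Edge(f)$, where the walk is replaced by a tree or by an arbitrary edge set;
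\item the special cases in which the groups are exactly the edges or arcs of $G$. These are the tour cover problem (ToCP), the directed tour cover problem (DToCP), the tree cover problem (TCP) and the edge dominating set problem.
\end{itemize}

We begin with the special cases. Arkin et al.~\cite{AHH} introduced TCP and ToCP and gave constant ratios. K\"onemann et al.~\cite{KKPS} reached the ratio $3$ for both in two steps. They first round a linear program to a vertex cover, losing a factor $2$, and then connect that cover, losing a factor $3/2$. Nguyen~\cite{NguyenTour} carried this scheme over to DToCP with a logarithmic second factor, which can now be replaced by a constant~\cite{STV,Vygen}. In several cases the product has turned out to be unnecessary. The ratio $2$ of vertex cover is attainable for edge dominating set~\cite{FN} and for TCP~\cite{Fujito}. For the directed tree cover problem, Nguyen~\cite{NguyenTree} showed that set cover is a special case and proposed a primal-dual algorithm. Its stated ratio, $\max\{2,\ln D^+\}$ for maximum outdegree $D^+$, is again a maximum and not a product. He asked whether these techniques extend to DToCP. That paper is our starting point: we ask when the two factors can be merged, and when they must multiply.

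For arbitrary groups, the known ratios in terms of $f$ have remained products. Slav\'{\i}k~\cite{Slavik} gave the ratio $3f/2$ for $\Tour(f)$; see~\cite{Survey} for a survey of related problems. The case $f=2$ amounts to covering a prescribed subset of the edges, and was studied for tours and trees in~\cite{NguyenGen}. For edge domination, the ratio is $8/3=2\cdot 4/3$ once the edges have demands~\cite{BFNP} or penalties~\cite{Parekh}. The lower bounds known to us come from the two ingredients taken separately. Meeting the groups is hard below $f$ under the Unique Games Conjecture (UGC)~\cite{Khot,KR}, and a recent preprint removes this assumption for $f=2$~\cite{OpenAI}. For routing, the bounds of~\cite{KLS} are $123/122$ for the TSP and $75/74$ for the asymmetric TSP, far below the integrality gaps that the algorithms pay.

In this paper we show that, in the presence of groups, several of these integrality gaps become barriers for all polynomial algorithms. Assuming UGC, every constant ratio smaller than the middle entry of the following table is $NP$-hard (Theorems~\ref{th:main} and~\ref{th:dtocp}).
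\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Problem & Lower bound & Ratio achieved in Section~\ref{sec:lp}\\
\hline
$\Path(2)$ & $3$ & $3$\\
$\Tour(f)$ & $4f/3$ & $(3/2-10^{-36})f$\\
$\Tour(f)$, $G$ series-parallel & $4f/3$ & $4f/3$\\
$\Edge(f)$ & $4f/3$ & $4f/3$\\
$\Tree(f)$ & $8f/7$ & \\
$\DTour(f)$ & $7f/5$ & \\
DToCP & $21/10$ & \\
\hline
\end{tabular}
\end{center}
Three rows are exact thresholds. In particular, rounding at $1/2$ followed by Christofides' algorithm is optimal for $\Path(2)$. The first two rows show that $\Path(2)$ is strictly harder to approximate than $\Tour(2)$, under UGC and $P\neq NP$. Without groups, the path and tour problems have the same threshold~\cite{TVZ}. The last row shows that the ratio $2$ of TCP is not available for DToCP.

All the lower bounds follow from one statement, Theorem~\ref{th:transfer}. Take a finite graph with a random solution that contains each terminal with probability at least $1/f$. Divide the cost of reaching all terminals by the expected cost of the random solution. The quotient is a hardness factor.

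The closest earlier work is the reduction of Bansal and Khot for vertex cover in graphs and hypergraphs~\cite{BK1,BK2}. We use their test, in the form given by Svensson~\cite{Svensson}. What we add is to run one test for each terminal on a common set of blocks, so that a good labeling reproduces a prescribed joint distribution inside the blocks. General conversions of integrality gaps into hardness are known for constraint satisfaction problems~\cite{KMTV,EVW}. Our quotient is closely related to the approximate core of cost sharing games~\cite{FFHK}. The four undirected examples that we use are classical. The two directed ones are new as far as we know. The upper bounds use known methods only.

Section~\ref{sec:problems} fixes the rooted form of the problems and relates groups to edges. Section~\ref{sec:lp} gives the formulation and the upper bounds. Section~\ref{sec:hard} describes the reduction and ends with the main theorems.

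Our notation is the following. We write $[q]=\{1,\ldots,q\}$. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end-node in $S$. For a vector $x$ and a set $F$ of its indices, $x(F)$ is the sum of the entries in $F$. A walk, tree or edge set $W$ has node set $V(W)$ and cost $c(W)$. It \textit{touches} an edge if $V(W)$ contains an end-node of that edge. A graph is \textit{series-parallel} if it has no $K_4$ minor; this places no restriction on the groups.

\section{Minimum rooted group cover problems}\label{sec:problems}
From now on, the closed walks in $\Tour(f)$ and $\DTour(f)$ and the trees in $\Tree(f)$ must contain a given root $r$. This does not affect approximability: a root can be imposed by the group $\{r\}$, and an unrooted instance is solved by trying every root.

For each of the five problems, a \textit{solution} is an object of the required kind, whether or not it meets the groups. The root alone is a solution for tours and trees, and the empty set is one for $\Edge(f)$. We call these \textit{trivial}. A solution is \textit{feasible} if it meets every group, and $\opt$ is the least cost of a feasible solution.

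\subsection{Groups of two nodes as edges to be covered}
Take an instance of $\Tour(2)$, $\DTour(2)$, $\Tree(2)$ or $\Edge(2)$ with at least two groups, and a number $M\geq\opt$. If there is a root, add the group $\{r\}$. We build a graph $G'$ by adding to $G$ one \textit{demand edge} (or arc) of cost $M$ for each group. For a group $\{u,v\}$ it goes from $u$ to $v$. For a group $\{u\}$ it goes from $u$ to a new node.

\begin{lemma}\label{lem:demand}
Every feasible solution in $G$ touches all demand edges. Conversely, every closed walk (respectively tree, edge set) of $G'$ that touches all demand edges costs at least $\opt$.
\end{lemma}
\begin{proof}
The first statement is immediate. For the second, an object that uses a demand edge costs at least $M$. A new node alone touches only one demand edge. In the remaining case the object lies in $G$, contains the root if there is one, and meets every group. \qed
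\end{proof}

\begin{remark}
One can give each group private copies of its nodes, attached by edges (or pairs of opposite arcs) of cost $0$. This leaves $\opt$ unchanged in the walk problems. Hence our lower bounds for walks also hold for pairwise disjoint groups, which is the usual form of the generalized TSP.
\end{remark}

\section{Integer programming formulation and upper bounds}\label{sec:lp}
We treat $\Path(f)$ and $\Tour(f)$ together, with $s=t=r$ for tours, and we may suppose that $G$ is connected. Let $x_e$ count the traversals of $e$, and let $y_v$ indicate whether $v$ is visited. Every feasible walk gives an integer point of the linear program
\[
\begin{array}{rll}
\min & \sum_{e\in E}c(e)x_e & \\[2pt]
\mbox{s.t.} & y(K)\geq 1 & \mbox{for all } K\in\mathcal{K},\\
& x(\delta(S))\geq 2y_v \quad & \mbox{for all } v\in S\subseteq V\setminus\{s,t\},\\
& x(\delta(S))\geq 1 & \mbox{for all } S \mbox{ with } s\in S,\ t\notin S,\\
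& x\geq 0,\ y\geq 0. &
\end{array}
\]
Its value $\lp$ is at most $\opt$. It is solvable in polynomial time, since separation reduces to minimum cuts. Take an optimal $(x,y)$ and put
\[ Z=\{s,t\}\cup\{v : y_v\geq 1/f\},\qquad z=fx. \]
The set $Z$ meets every group, and $z$ costs $f\cdot\lp$. Since $f\geq 2$,
\begin{equation}\label{eq:cuts}
z(\delta(S))\geq 2\quad\mbox{whenever } S \mbox{ separates two nodes of } Z.
\end{equation}

Let $\mathrm{HK}(Z)$ be the value of the subtour (Held--Karp) relaxation for the shortest path metric on $Z$. Let $\rho$ be the worst integrality gap of this relaxation over all metrics. The $4/3$ conjecture says that $\rho=4/3$. We use the following published facts.
\begin{description}
\item[(F1)] Every $z\geq0$ satisfying (\ref{eq:cuts}) costs at least $\mathrm{HK}(Z)$~\cite{GB}.
\item[(F2)] In the metric on $Z$, a minimum spanning tree costs at most $\mathrm{HK}(Z)$. For each $T\subseteq Z$ of even size, a minimum $T$-join costs at most $\mathrm{HK}(Z)/2$~\cite{Wolsey}.
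\item[(F3)] A tour on $Z$ of cost at most $(3/2-10^{-36})\mathrm{HK}(Z)$ can be found in deterministic polynomial time~\cite{KKO}.
\item[(F4)] In a series-parallel multigraph, the polytope defined by (\ref{eq:cuts}) and $0\leq z\leq 1$ is integral~\cite{BM}.
\item[(F5)] A minimum $T$-join costs no more than any $h\geq0$ with $h(\delta(S))\geq1$ for all $S$ such that $|S\cap T|$ is odd~\cite{EJ}.
\item[(F6)] A cheapest edge set whose end-nodes include $Z$ can be found in polynomial time. It costs no more than any $h\geq0$ that, for each $S\subseteq Z$ of odd size, puts total weight at least $(|S|+1)/2$ on the edges meeting $S$~\cite[Chapter~34]{Schrijver}.
\end{description}

\begin{proposition}\label{pro:upper}
Let $f\geq 2$. The following ratios are achievable in polynomial time: $3f/2$ for $\Path(f)$, $(3/2-10^{-36})f$ for $\Tour(f)$, $4f/3$ for $\Tour(f)$ on series-parallel graphs, and $4f/3$ for $\Edge(f)$. Moreover, $\lp\leq\opt\leq\rho f\cdot\lp$ for $\Tour(f)$.
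\end{proposition}
\begin{proof}
If $|Z|\leq2$, shortest paths give a feasible walk that costs no more than $z$. So let $|Z|\geq3$. By (F1), $\mathrm{HK}(Z)\leq f\cdot\lp$. The statements on $\Tour(f)$ in general graphs follow from (F3) and the definition of $\rho$. For $\Path(f)$, add to a minimum spanning tree on $Z$ a minimum $T$-join, where $T$ is the set of nodes whose degree has the wrong parity for an $s$--$t$ walk. By (F2), the resulting Euler walk costs at most $\frac32 f\cdot\lp$.

Suppose that $G$ is series-parallel. Replace each edge $e$ by two parallel copies, each of value $\min\{z_e/2,1\}$. This preserves (\ref{eq:cuts}). By (F4), linear programming yields a multigraph of cost at most $f\cdot\lp$ in which any two nodes of $Z$ are joined by two edge-disjoint paths. Let $F$ be its $2$-edge-connected component containing $Z$, and let $T$ be the set of nodes of odd degree in $F$. A cut of $F$ with $|S\cap T|$ odd has an odd number of edges, hence at least three. By (F5) with $h\equiv1/3$, a minimum $T$-join makes $F$ Eulerian at an extra cost of at most $c(F)/3$.

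For $\Edge(f)$, minimize the cost of $x\geq0$ subject to $\sum_{v\in K}x(\delta(v))\geq1$ for all groups $K$. This is a relaxation, and $Z=\{v: x(\delta(v))\geq1/f\}$ meets every group. For $S\subseteq Z$, the vector $h=\frac43fx$ puts weight at least $\max\{\frac43,\frac23|S|\}$ on the edges meeting $S$. For odd $|S|$ this is at least $(|S|+1)/2$, so (F6) applies. \qed
\end{proof}

\section{Hardness of the minimum group cover problems}\label{sec:hard}
\subsection{Preliminary observations and reduction overview}
\subsubsection{Preliminary observations}
The algorithms above visit every node that the fractional solution visits to the extent $1/f$. This is expensive when the fractional solution is an average of cheap solutions that do not fit together. The following definition measures the loss.

\begin{definition}
A \emph{gadget} for one of the five problems consists of
\begin{itemize}
\item a graph or digraph $H$ with costs, and with a root or end-nodes if the problem has them;
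\item a nonempty set $U$ of other nodes, called \emph{terminals}, all contained in some solution;
\item a list $W_1,\ldots,W_q$ of solutions in $H$, with $q$ a multiple of $f$, such that each terminal belongs to at least $q/f$ of them.
\end{itemize}
We put $\avg(H)=\frac1q\sum_{i}c(W_i)$ and require it to be positive. We let $\full(H)$ be the least cost of a solution containing all terminals.
\end{definition}

We will take many copies of a gadget and define groups across the copies. In a yes-instance, almost every copy will use one of the $W_i$. In a no-instance, almost every copy will have to reach all its terminals.

Two tools are needed. A \textit{unique game} consists of a regular bipartite graph with sides $P$ and $Q$, a label set $[R]$, and a permutation $\pi_{vw}$ of $[R]$ for each edge $vw$ with $v\in P$, $w\in Q$. A labeling $\ell$ satisfies $vw$ if $\ell(v)=\pi_{vw}(\ell(w))$. The \textit{value} of the game is the largest fraction of edges satisfied by a labeling. UGC~\cite{Khot} states that for all $\zeta,\gamma>0$ there is an $R$ for which it is $NP$-hard to distinguish value at least $1-\zeta$ from value at most $\gamma$.

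Next, give $[q]^R$ the uniform measure, and let $g:[q]^R\to\{0,1\}$ have Efron--Stein decomposition $g=\sum_{T\subseteq[R]}g_T$. The low-degree influences of $g$ are
\[ \Inf^d_i(g)=\sum_{T\ni i,\ |T|\leq d}\|g_T\|_2^2 ,\qquad i\in[R]. \]
Their sum is at most $d$, and permuting the coordinates permutes them accordingly. For $x\in[q]^R$ and a sequence $J$ of coordinates, let $C_{x,J}$ be the set of points that agree with $x$ outside $J$. The next statement is a form of the ``It Ain't Over Till It's Over'' theorem of Mossel et al.~\cite{MOO}. We quote it from \cite[Theorem~4.1 of the arXiv version]{Svensson}, with its two real parameters equal.

\begin{theorem}[\cite{MOO,Svensson}]\label{th:over}
For every integer $q$ and every $\theta>0$ there are $\eta>0$ and integers $k,d$ with the following property. Let $g_1,\ldots,g_k:[q]^R\to\{0,1\}$ each have mean at least $\theta$. Suppose that $\min\{\Inf_i^d(g_j),\Inf_i^d(g_{j'})\}\leq\eta$ for all $i$ and all $j\neq j'$. Then, for independent uniform $x\in[q]^R$ and $J\in[R]^{\theta R}$, the probability that all the $g_j$ vanish on $C_{x,J}$ is at most $\theta$.
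\end{theorem}

\subsubsection{Reduction overview}
The argument has three phases.
\begin{itemize}
\item Phase I turns a unique game into a set $B$ of blocks and a family of groups in $B\times U$. It depends only on which terminals lie on which $W_i$.
\item Phase II glues together one copy of $H$ for each block. This gives the hardness factor $\full(H)/\avg(H)$.
\item Phase III supplies the gadgets.
\end{itemize}

\subsection{Initialization}
Fix a gadget and $0<\varepsilon<1$, and put $A_i=U\cap V(W_i)$ for $i\in[q]$.

For each terminal $u$, split $[q]$ into $q/f$ parts of size $f$, each containing an index $i$ with $u\in A_i$. This is possible because there are at least $q/f$ such indices. Let $\sigma_u$ be a permutation of $[q]$ that acts as a single cycle on each part. Then
\begin{equation}\label{eq:orbit}
\mbox{for every } i\in[q] \mbox{ there is } j\in\{0,\ldots,f-1\} \mbox{ with } u\in A_{\sigma_u^j(i)}.
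\end{equation}
We let $\sigma_u$ act on $[q]^R$ coordinate by coordinate. This preserves the uniform measure.

Choose $0<\theta\leq\min\{1/f,\ \varepsilon/(2|U|)\}$ with $1/\theta$ an integer. Take $\eta,k,d$ from Theorem~\ref{th:over}; we may suppose $k\geq2$. Put
\[ \zeta=\frac{\theta}{k},\qquad \gamma=\frac{\theta\eta^2}{2k^2d^2}, \]
and let $R$ be given by UGC. We may suppose that $\theta R$ is an integer. Indeed, the value of a game does not change if we use the label set $[R]\times[1/\theta]$ and let the permutations fix the second entry. All these parameters are constants.

\subsection{Phase I}
A \textit{block} is a tuple $b=(v,w_1,\ldots,w_k,x,J)$, where $v\in P$, the $w_j$ are neighbors of $v$ (repetitions are allowed), $x\in[q]^R$ and $J\in[R]^{\theta R}$. Let $B$ be the set of blocks. We say that $b$ \textit{reads} the pair $(w,z)\in Q\times[q]^R$ if $w\in\{w_1,\ldots,w_k\}$ and
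\[ z_i=x_{\pi_{vw}(i)}\quad\mbox{for every } i \mbox{ such that } \pi_{vw}(i) \mbox{ does not occur in } J. \]

The groups are defined as follows. Take any terminal $u$, any pair $(w,z)$, and any blocks $b_0,\ldots,b_{f-1}$ such that $b_j$ reads $(w,\sigma_u^j(z))$ for each $j$. Then
\[ \{(b_0,u),\ldots,(b_{f-1},u)\} \]
is a group. Each group has at most $f$ elements, and the construction takes polynomial time.

\begin{lemma}\label{lem:yes}
Suppose that the game has value at least $1-\zeta$. Then $B$ has a partition $B_0,B_1,\ldots,B_q$ with $|B_0|\leq\varepsilon|B|$ and $|B_1|=\cdots=|B_q|$ such that
\[ (B_0\times U)\ \cup\ \bigcup_{i=1}^q(B_i\times A_i) \]
meets every group.
\end{lemma}
\begin{proof}
Let $\ell$ be an optimal labeling. Put the block $(v,w_1,\ldots,w_k,x,J)$ into $B_0$ if $\ell(v)$ occurs in $J$ or some edge $vw_j$ is not satisfied. Otherwise put it into $B_i$ with $i=x_{\ell(v)}$. In a uniform block each $vw_j$ is a uniform edge, so $|B_0|\leq(\theta+k\zeta)|B|\leq\varepsilon|B|$. Membership in $B_0$ does not depend on $x$, so the other parts have equal size.

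If a block of $B_i$ with $i\geq1$ reads $(w,z)$, then
\[ z_{\ell(w)}=x_{\pi_{vw}(\ell(w))}=x_{\ell(v)}=i. \]
Now consider the group defined by $u$, $(w,z)$ and $b_0,\ldots,b_{f-1}$. It is met if some $b_j$ lies in $B_0$. Otherwise, with $i=z_{\ell(w)}$, the display shows that $b_j\in B_{\sigma_u^j(i)}$ for all $j$. The group is then met by (\ref{eq:orbit}). \qed
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that the game has value at most $\gamma$, and that $X\subseteq B\times U$ meets every group. Then $\{b\}\times U\subseteq X$ for at least $(1-\varepsilon)|B|$ blocks $b$.
\end{lemma}
\begin{proof}
Fix a terminal $u$ and let $I=\{b:(b,u)\notin X\}$. Since $2\theta|U|\leq\varepsilon$, it suffices to prove $|I|<2\theta|B|$. Suppose that $|I|\geq2\theta|B|$.

For $w\in Q$, let $g_w(z)=0$ if some block of $I$ reads $(w,z)$, and $g_w(z)=1$ otherwise. For every $z$, at least one of the values $g_w(\sigma_u^j(z))$, $0\leq j<f$, equals $1$. Otherwise blocks of $I$ would form a group missed by $X$. Averaging over $z$, the mean of $g_w$ is at least $1/f\geq\theta$.

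For an edge $vw$, put $g_{vw}(x)=g_w(x_{\pi_{vw}(1)},\ldots,x_{\pi_{vw}(R)})$. This function has the same mean as $g_w$. If the block $(v,w_1,\ldots,w_k,x,J)$ lies in $I$, then all of $g_{vw_1},\ldots,g_{vw_k}$ vanish on $C_{x,J}$,  by the definition of reading.

Call a tuple $(v,w_1,\ldots,w_k)$ \textit{heavy} if more than a fraction $\theta$ of the pairs $(x,J)$ complete it to a block of $I$. Since $|I|\geq2\theta|B|$, at least a fraction $\theta$ of the tuples are heavy. Put
\[ L(w)=\{i:\Inf^d_i(g_w)>\eta\},\quad\mbox{so that } |L(w)|\leq d/\eta. \]
For a heavy tuple, the conclusion of Theorem~\ref{th:over} fails for the functions $g_{vw_j}$. Hence there are $j\neq j'$ such that $\pi_{vw_j}(L(w_j))$ and $\pi_{vw_{j'}}(L(w_{j'}))$ intersect. There are fewer than $k^2$ pairs $j,j'$. So, for a uniform $v$ and two independent uniform neighbors $w,w'$ of $v$,
\[ \Pr\big[\pi_{vw}(L(w))\cap\pi_{vw'}(L(w'))\neq\emptyset\big]\geq\theta/k^2. \]

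Label each $w\in Q$ by a uniform element of $L(w)$. For each $v\in P$, independently choose a uniform neighbor $w'$ and a uniform $i\in L(w')$, and label $v$ by $\pi_{vw'}(i)$. When a list is empty, use any label. A uniform edge is then satisfied with probability at least $(\theta/k^2)(\eta/d)^2=2\gamma$. This contradicts the assumption on the value. \qed
\end{proof}

\subsection{Phase II}
Take a copy $H_b$ of $H$ for each block $b$, and identify $(b,u)$ with the copy of $u$ in $H_b$. The graph $G$ is obtained as follows.
\begin{itemize}
\item For tours and trees, merge the roots of all copies into one root.
\item For $\Path(f)$, put the copies in a row and merge the node $t$ of each with the node $s$ of the next. The walk must go from the first $s$ to the last $t$.
\item For $\Edge(f)$, take the disjoint union.
\end{itemize}
The groups are those of Phase I.

\begin{lemma}\label{lem:glue}
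One solution in each copy can be combined into a solution in $G$ that contains all their nodes and costs the sum of their costs. Conversely, a solution in $G$ restricts to a solution in each copy.
\end{lemma}
\begin{proof}
For the first statement, concatenate the walks or take the union. The second is clear for edge sets and trees. A walk that leaves a copy through a merged node can only return through the same node. So its edges in that copy, taken in order, form a walk. For tours, this walk is closed and contains the root. For $\Path(f)$, it starts at the node $s$ of the copy and ends at its node $t$. \qed
\end{proof}

\begin{theorem}\label{th:transfer}
Assume UGC, and let $H$ be a gadget for one of the five problems. It is $NP$-hard to approximate the optimum value of that problem within any constant smaller than $\full(H)/\avg(H)$, even on graphs obtained by gluing copies of $H$.
\end{theorem}
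\begin{proof}
Suppose that the game has value at least $1-\zeta$, and take the partition of Lemma~\ref{lem:yes}. Use $W_i$ in $H_b$ for $b\in B_i$, $i\geq1$. For $b\in B_0$, use a cheapest solution containing all terminals. The combined solution is feasible, and $|B_i|\leq|B|/q$ for $i\geq1$. Therefore
\begin{equation}\label{eq:yes}
\opt\leq|B|\,\big(\avg(H)+\varepsilon\,\full(H)\big).
\end{equation}
Suppose that the game has value at most $\gamma$. By Lemma~\ref{lem:no}, a feasible solution contains all terminals of at least $(1-\varepsilon)|B|$ copies. The copies are edge-disjoint, so Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:no}
\opt\geq|B|\,(1-\varepsilon)\,\full(H).
\end{equation}
The quotient of the two bounds tends to $\full(H)/\avg(H)$ as $\varepsilon$ tends to $0$. \qed
\end{proof}

\subsection{Phase III}
In all our gadgets, every edge or arc costs $1$. A \textit{chain} of length $L\geq2$ is a path with $L$ edges whose inner nodes are terminals and have no other neighbors. In a digraph, a \textit{one-way} chain is a directed path of this kind, and a \textit{two-way} chain has two opposite arcs for each edge.

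\begin{lemma}\label{lem:chain}
Let a walk visit all inner nodes of a chain of length $L$, and let it start and end elsewhere.
\begin{itemize}
\item In an undirected chain, the numbers of traversals of the edges all have the same parity. The walk pays at least $L$ on the chain if they are odd, and at least $2L-2$ if they are even.
\item In a two-way chain, the number of forward traversals minus the number of backward traversals is the same integer $\phi$ on all edges. The walk pays at least $|\phi|L$ on the chain, and at least $2L-2$ if $\phi=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The walk leaves each inner node as often as it enters it, which gives the common parity and the common value $\phi$. At most one edge is unused, since the nodes between two unused edges could not be reached. In the even case, and when $\phi=0$, each used edge is traversed at least twice. \qed
\end{proof}

The undirected gadgets are the standard integrality gap examples for the path TSP, the TSP and edge cover, and Skutella's example for Steiner trees (see~\cite{KPT}). In each of them, a scaled fractional optimum is an average of genuine solutions.

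\begin{proposition}\label{pro:undirected}
For every integer $N\geq2$, there are gadgets with the following values.
\begin{enumerate}
\item For $\Path(2)$: $\avg=N$ and $\full\geq3N-2$.
\item For $\Tour(f)$: $\avg=3N/f$ and $\full\geq4N-2$, with $H$ series-parallel.
\item For $\Edge(f)$: $\avg=3/(2f)$ and $\full=2$.
\item For $\Tree(f)$: $\avg=35/(4f)$ and $\full\geq10$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Join $s$ to $t$ by two chains of length $N$, and let $W_1,W_2$ be these chains. In any $s$--$t$ walk the degree of $s$ is odd, so one chain is odd and the other is even. By Lemma~\ref{lem:chain}, $\full\geq N+(2N-2)$.

2. Join $r$ to another node by three chains of length $N$. The list consists of the three cycles and $2f-3$ trivial solutions. Thus $q=2f$, and each terminal lies on two members. In a closed walk the degree of $r$ is even, so some chain is even. By Lemma~\ref{lem:chain}, $\full\geq(2N-2)+N+N$.

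3. Take a triangle whose three nodes are terminals. The list consists of the three single edges and $2f-3$ empty sets. Two edges are necessary and sufficient to contain all terminals.

4. For each nonzero $a\in\mathbb{F}_2^3$, take a terminal $u_a$ and a node $v_a$. Join $v_a$ to $r$ and to the four terminals $u_{a'}$ with $a\cdot a'=1$. The list consists of the seven stars centered at the $v_a$, each of cost $5$, and $4f-7$ trivial solutions. Thus $q=4f$, and each terminal lies on four members. Any two vectors of $\mathbb{F}_2^3$ are orthogonal to a common nonzero vector. So a tree containing $r$ and all terminals uses at least three nodes $v_a$, and has at least $11$ nodes. \qed
\end{proof}

The next gadget adds orientation to parity. Crossing a directed triangle is cheaper in one direction than in the other, and the cheap directions at different triangles will conflict.

\begin{proposition}\label{pro:directed}
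For every integer $N\geq1$, there is a gadget for $\DTour(f)$ with $\avg=60N/f$ and $\full\geq84N-16$.
\end{proposition}
\begin{proof}
For each $i\in\mathbb{Z}_4$, \textit{junction} $i$ is a directed triangle with corners $o_i,p_i,n_i$. Its three \textit{sides} are one-way chains of length $2N$. They are oriented
\[ o_i\to p_i\to n_i\to o_i\ \mbox{ for even } i,\qquad o_i\to n_i\to p_i\to o_i\ \mbox{ for odd } i. \]
Join $r$ to $o_i$ by a two-way chain of length $3N$, called a \textit{spoke}. Join $n_i$ to $p_{i+1}$ by a two-way chain of length $6N$, called a \textit{rim chain}. The terminals are the inner nodes of all chains.

A passage through a junction from one corner to another is \textit{short} if it uses one side, and \textit{long} if it uses two. Consider a route that enters by a spoke, visits junctions in increasing cyclic order, and leaves by a spoke. Its passages have the following types.
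\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
& first ($o_i$ to $n_i$) & middle ($p_i$ to $n_i$) & last ($p_i$ to $o_i$)\\
\hline
$i$ even & long & short & long\\
$i$ odd & short & long & short\\
\hline
\end{tabular}
\end{center}
Reversing the route exchanges short and long.

\textit{The list.} Take the four closed walks from $r$ that visit the junctions in the orders
\[ (0,1,2),\qquad(2,3,0),\qquad(1,0,3),\qquad(3,2,1). \]
All their passages are long, so each costs $2\cdot3N+2\cdot6N+3\cdot4N=30N$. Each spoke and each rim chain lies on two of them. Each junction is crossed by three of them, which enter at three different corners, so each side also lies on two. Adding $2f-4$ trivial solutions gives $q=2f$ and $\avg=60N/f$.

\textit{The lower bound.} Take a closed walk through $r$ and all terminals. Put $\psi(0)=2$ and $\psi(\phi)=|\phi|$ for $\phi\neq0$. At a given junction, let $k_1,k_2,k_3\geq1$ be the numbers of traversals of the sides. By flow conservation, the net flows on the three attached two-way chains are, up to sign, $k_1-k_2$, $k_2-k_3$ and $k_3-k_1$. Define the \textit{charge} of the junction as
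\[ 3\big(\psi(k_1-k_2)+\psi(k_2-k_3)+\psi(k_3-k_1)\big)+2(k_1+k_2+k_3). \]
Share each rim chain equally between its two junctions. Applying Lemma~\ref{lem:chain} to the eight two-way chains, the walk costs at least $N$ times the total charge, minus $16$. It remains to show that the total charge is at least $84$.

If the $k_j$ are all distinct, the charge is at least $3\cdot4+2\cdot6=24$. If they are all equal, or two are equal and the third differs from them by at least $2$, it is at least $3\cdot6+2\cdot3=24$. Otherwise they take two consecutive values, and the charge is $12+2(k_1+k_2+k_3)$. Hence there are only two cases with charge below $24$:
\begin{itemize}
\item the values $2,1,1$, with charge $20$, where one unit of net flow makes a short passage;
\item the values $2,2,1$, with charge $22$, where one unit of net flow makes a long passage.
\end{itemize}
If some junction has charge at least $24$, the total is at least $24+3\cdot20=84$.

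Otherwise, at each junction one attached chain brings in a unit of net flow, another takes it out, and the third has net flow $0$. In particular, each junction has a rim chain with nonzero net flow. On the $4$-cycle of junctions, these rim chains form the whole cycle, a path on four junctions, or two paths on two junctions each. Along each component the flow has one direction. The two ends of each path have opposite parity, so by the table exactly one of their passages is short. The middle junctions come in pairs of opposite parity, again with one short passage in each pair. So exactly two passages are short, and the total charge is $2\cdot20+2\cdot22=84$. \qed
\end{proof}

For DToCP, each listed walk must also touch every arc of the gadget. Long chains that are sometimes skipped are then ruled out. We use a connectivity obstruction instead.

\begin{proposition}\label{pro:cover}
There is a gadget for $\DTour(2)$ with $\avg=20$ and $\full\geq42$ in which every $W_i$ touches every arc.
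\end{proposition}
\begin{proof}
The nodes are $0,\ldots,9$, with root $0$, and twenty terminals $a_0,\ldots,a_9$, $b_0,\ldots,b_9$. For each $v\in\{0,\ldots,9\}$ there are five arcs
\[ (v,b_v),\quad(b_v,\beta(v)),\quad(v,a_v),\quad(a_v,\alpha(v)),\quad(a_v,\alpha'(v)), \]
where $\beta,\alpha,\alpha'$ are the permutations
\[
\begin{array}{c|cccccccccc}
v & \ 0\ &\ 1\ &\ 2\ &\ 3\ &\ 4\ &\ 5\ &\ 6\ &\ 7\ &\ 8\ &\ 9\ \\
\hline
\beta(v) & 1&2&3&0&5&4&7&6&9&8\\
\alpha(v) & 1&0&8&9&7&6&5&4&3&2\\
\alpha'(v) & 4&5&1&2&0&3&8&9&7&6
\end{array}
\]
The list consists of the closed walks
\begin{align*}
W_1&: 0,a_0,1,b_1,2,a_2,8,b_8,9,a_9,6,b_6,7,a_7,4,b_4,5,a_5,3,b_3,0;\\
W_2&: 0,b_0,1,b_1,2,b_2,3,a_3,9,b_9,8,a_8,7,b_7,6,a_6,5,b_5,4,a_4,0;\\
W_3&: 0,a_0,4,b_4,5,a_5,6,b_6,7,a_7,9,b_9,8,a_8,3,a_3,2,a_2,1,a_1,0;\\
W_4&: 0,b_0,1,a_1,5,b_5,4,a_4,7,b_7,6,a_6,8,b_8,9,a_9,2,b_2,3,b_3,0.
\end{align*}
Each costs $20$ and contains all numbered nodes, so it touches every arc. Each terminal lies on exactly two of them. Their concatenation contains all terminals.

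A closed walk alternates between numbered nodes and terminals, so its cost is twice its number of visits to terminals. Suppose that a closed walk contains all terminals and costs less than $42$. Then it visits each terminal exactly once. Each numbered node is left twice, and hence entered twice. Exactly one of these entries comes from a terminal $b_v$. So the successors of $a_0,\ldots,a_9$ on the walk are distinct.

The ten pairs $(\alpha(v),\alpha'(v))$ are the consecutive pairs of the cyclic sequence
\[ 1,\ 4,\ 9,\ 2,\ 6,\ 3,\ 7,\ 0,\ 5,\ 8. \]
If the walk uses the second entry of one pair, it must use the second entry of the next. Hence it uses $\alpha$ at every $a_v$, or $\alpha'$ at every $a_v$. In the first case, the set $\{4,5,6,7\}$ is closed under $\beta$ and $\alpha$. In the second case, $\{6,7,8,9\}$ is closed under $\beta$ and $\alpha'$. Either way the walk cannot go from $6$ back to $0$, a contradiction. \qed
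\end{proof}

\subsection{Hardness guarantee}
We can now collect the results.

\begin{theorem}\label{th:main}
Assume UGC and fix $f\geq2$. It is $NP$-hard to approximate the optimum value within any constant smaller than
\begin{itemize}
\item $3$ for $\Path(2)$;
\item $4f/3$ for $\Tour(f)$, even on series-parallel graphs;
\item $4f/3$ for $\Edge(f)$;
\item $8f/7$ for $\Tree(f)$;
\item $7f/5$ for $\DTour(f)$.
\end{itemize}
This holds even when all costs equal $1$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:transfer} to the gadgets of Propositions~\ref{pro:undirected} and~\ref{pro:directed}, with $N$ a large enough constant. Merging series-parallel graphs at one node creates no $K_4$ minor. \qed
\end{proof}

\begin{theorem}\label{th:dtocp}
Assume UGC. It is $NP$-hard to approximate DToCP, with arbitrary nonnegative arc costs, within any constant smaller than $21/10$.
\end{theorem}
\begin{proof}
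Run Phases I and II with the gadget $H$ of Proposition~\ref{pro:cover}. Add the demand arcs of Lemma~\ref{lem:demand} with $M=|B|\,\full(H)$, and regard the resulting digraph $G'$ as an instance of DToCP.

The closed walk constructed for (\ref{eq:yes}) touches all demand arcs. In each copy of $H$ it follows some $W_i$ or contains all terminals, so it touches all other arcs too. Thus the bound (\ref{eq:yes}) holds for DToCP in $G'$. Every directed tour cover of $G'$ touches the demand arcs, so by Lemma~\ref{lem:demand} the bound (\ref{eq:no}) holds as well. Finally, $\full(H)/\avg(H)\geq21/10$. \qed
\end{proof}

\begin{corollary}
Assume UGC and $P\neq NP$, and fix $f\geq2$.
\begin{enumerate}
\item The best constant ratio achievable in polynomial time is exactly $3$ for $\Path(2)$, while $\Tour(2)$ admits a smaller one.
\item It is exactly $4f/3$ for $\Tour(f)$ on series-parallel graphs and for $\Edge(f)$.
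\item It is exactly $8/3$ for edge dominating set with demands, and for edge dominating set with penalties.
\item If $\rho=4/3$, then $4f/3$ is exactly the best constant factor within which the optimum of $\Tour(f)$ can be estimated in polynomial time in general graphs.
\end{enumerate}
\end{corollary}
\begin{proof}
Items 1, 2 and 4 combine Theorem~\ref{th:main} with Proposition~\ref{pro:upper}. For item 3, apply Lemma~\ref{lem:demand} to the hard instances of $\Edge(2)$. Give the demand edges demand $1$ (or penalty $M$), and give all other edges demand (or penalty) $0$. This preserves the optimum. The ratio $8/3$ is achieved in~\cite{BFNP} for demands and in~\cite{Parekh} for penalties. \qed
\end{proof}

\section{Final remarks}
Under UGC, the factor lost in choosing nodes from the groups and a factor lost in joining them must multiply. This determines the thresholds of $\Path(2)$, of $\Edge(f)$, and of $\Tour(f)$ on series-parallel graphs. It does not determine the threshold of $\Tour(f)$ in general graphs without the $4/3$ conjecture. We do not claim that the bounds for $\Tree(f)$, $\DTour(f)$ and DToCP are tight.

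For DToCP, gadgets of our kind cannot give more than $3$. Indeed, twice the average of the $W_i$ is a circulation carrying at least one unit through each terminal. Hence some integral circulation of cost at most $2\,\avg(H)$ passes through all terminals. If the cheapest $W_i$ touches every arc, it meets every cycle of this circulation, and so $\full(H)\leq3\,\avg(H)$. It would be interesting to know how close to $3$ one can get.

We have found no gadget with quotient above $2$ for the undirected ToCP, and we leave open whether that problem admits the ratio $2$. The question in~\cite{NguyenTree} of a combinatorial algorithm for DToCP is not answered here. Theorem~\ref{th:dtocp} only limits the ratio that such an algorithm could have.

\end{document}
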